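\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Chat}{\widehat{C}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{The Limits of Resizing in Multi-environment Predictive Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duchi, Gupta, Jiang and Sur construct prediction sets that, with probability $1-\delta$, cover a $1-\alpha$ fraction of a new environment, and they resize these sets using a few labeled examples from that environment. We determine how far any such method can be improved. For all sample sizes, we give an exact formula for the smallest $\delta$ at which a distribution-free procedure can return sets of finite length. With $m$ calibration environments, $L$ labels and large samples, it is $(1-\alpha)^L/(m+1)$, whereas resized split conformal prediction needs $1/(m+1)$. Resizing also protects against arbitrary rescalings of the residuals. We extend this protection to all power laws at the optimal level, and show that it extends no further: for any larger group of distortions, the best level is the one attainable with no calibration environments at all. We also give sharp lower bounds on the sets at each fixed continuous distribution.
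\end{abstract}

\section{Introduction}

Conformal prediction~\cite{VGS} turns any predictor into a prediction set with guaranteed coverage, provided the observations are exchangeable. When data come from several devices, sites or hospitals, exchangeability is more plausible for whole environments than for single observations. Duchi, Gupta, Jiang and Sur~\cite{DGJS} therefore calibrate across environments, seeking sets that cover most examples in most environments. Because a few difficult environments can make all of these sets large, they also \emph{resize} them: they divide each environment's residuals by a scale estimated from a handful of its labeled examples.

Resizing uses two sources of information, and neither substitutes for the other in their method. With $m$ calibration environments, it returns an infinite set whenever $\delta<1/(m+1)$, however many labels it has. In their dopamine experiments, the scarcity of environments forces $\delta=0.33$. Moreover, resizing removes differences of scale between environments, but not differences of shape. We ask how many environments a label can replace, and which differences between environments labels can remove.

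\subsection{Problem Setting}

We fix a predictor $\widehat f$, fit on separate environments, and work with residuals $|Y-\widehat f(X)|$, which we take to lie in $(0,\infty)$. The environments $P^1,\dots,P^{m+1}$, where $m\ge1$, are residual laws drawn i.i.d.\ from an unknown distribution $\mu$. Given these, all residuals are independent. We observe $n\ge1$ \emph{calibration} residuals from each of $P^1,\dots,P^m$ and $L\ge0$ \emph{labeled} residuals from $P^{m+1}$. We wish to cover $N\ge1$ further \emph{test} residuals $R_1,\dots,R_N$ from $P^{m+1}$.

A \emph{procedure} is a measurable, possibly randomized, map from the observed residuals to a set $\Chat\subset(0,\infty)$. It yields the prediction set $\{y: |y-\widehat f(x)|\in\Chat\}$. Throughout, $\alpha\in(0,1)$ and $\lambda$ is Lebesgue measure.

\begin{definition}
A procedure has \emph{$(\alpha,\delta)$-coverage} if, for every $\mu$,
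\begin{equation}\label{eq:cov}
\P\bigg(\frac1N\sum_{j=1}^N 1\{R_j\in\Chat\}\ge1-\alpha\bigg)\ge1-\delta .
\end{equation}
It is \emph{finite} if $\lambda(\Chat)<\infty$ with probability one for Lebesgue-almost every observed sample. We let $\delta^\star$ be the infimum of the $\delta$ for which a finite procedure has $(\alpha,\delta)$-coverage.
\end{definition}

Our lower bounds also apply to methods that use covariates or refit the predictor. To see this, take $X$ constant and $Y=R$, and let $m$ count all training environments.

Set $k=\lceil(1-\alpha)N\rceil$ and $r=N-k+1$. A procedure \emph{fails} when it misses at least $r$ test residuals, which is the complement of the event in~\eqref{eq:cov}. Our baseline is Wilks' tolerance interval~\cite{Wilks}, which ignores the calibration data and ends at the largest labeled residual. It fails with probability at most
\begin{equation}\label{eq:w}
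w=\binom{L+N-r}{L}\Big/\binom{L+N}{L}=\prod_{j=0}^{L-1}\frac{k+j}{N+1+j},
\end{equation}
the chance that a random $L$-subset of $L+N$ positions avoids the top $r$. As $N\to\infty$, we have $w\to(1-\alpha)^L$.

The resized split conformal method of~\cite{DGJS} satisfies more than~\eqref{eq:cov}. Its coverage is unaffected if we multiply each environment's residuals by an arbitrary constant, which destroys exchangeability. To state this property in general, call an increasing bijection of $(0,\infty)$ a \emph{distortion}.

\begin{definition}
Let $\G$ be a group of distortions. A procedure has \emph{$\G$-robust $(\alpha,\delta)$-coverage} if, for every $\mu$ and all fixed $g_1,\dots,g_{m+1}\in\G$, inequality~\eqref{eq:cov} holds after $g_i$ is applied to every residual of environment $i$. We define $\delta^\star(\G)$ as we did $\delta^\star$, using this guarantee.
\end{definition}

\subsection{Main Contributions}

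\begin{enumerate}
\item We compute $\delta^\star$ exactly for all $m,n,L,N$ and $\alpha$ (Theorem~\ref{thm:level}). This extends Wilks' sample size formula to hierarchical data, with a matching lower bound over all randomized set-valued procedures. For equally large environments, $\delta^\star=w/(m+1)$, so that each label multiplies the effective number of environments by about $1/(1-\alpha)$.

\item For equally large environments and $L\ge2$, we compute $\delta^\star(\G)$ for every group containing the rescalings (Theorem~\ref{thm:robust}). Only two values occur, $w/(m+1)$ and $w$. A new resizing method attains the first for all power laws $z\mapsto az^b$. Every larger group has the second, which Wilks' interval attains without calibration data.

\item We show that these limits persist at benign distributions (Theorem~\ref{thm:length}). When all environments share one continuous law, we find the exact large-sample bound on how short a valid interval can be. The $m$ calibration environments are then worth at most a factor $(m+1)^{m+1}/m^m<e(m+1)$ in $\delta$, and this constant is sharp.
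\end{enumerate}

\subsection{Related Work}

Dunn et al.~\cite{DWR} and Lee et al.~\cite{LBW} develop conformal methods for a single test point in hierarchical data, our case $N=1$. Dobriban and Yu~\cite{DY} allow a partly observed test group, and their symmetry argument reaches the level $1/((m+1)(L+1))$ when $N=1$ and $n=L+1$. The closest recent method is the generalized hierarchical conformal prediction of Mallick et al.~\cite{MTDL}, which uses initial observations from the test group and allows random group sizes. These papers construct procedures. We know of no earlier lower bound that trades $m$ against $L$ over all procedures.

Vovk~\cite{Vovk12} proves that conditional coverage forces infinite sets, Duchi et al.~\cite{DGJS} extend this to conditioning on an environment with no labels, and Tibshirani et al.~\cite{TBR} recast such results as testing problems. Our lower bounds continue this line. We borrow the sample--resample device of Barber~\cite{Barber} and the classical optimality proof for the sign test~\cite[Sec.~3.8]{LR}. Convex minorants in bounds for order statistics go back to Moriguti~\cite{Moriguti}. The factor $e$ in Theorem~\ref{thm:length} is the one by which i.i.d.\ predictors can beat conformal ones~\cite{Vovk25}. Our algorithm calibrates by conformal risk control~\cite{CRC}.

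Theorem~\ref{thm:robust} uses a fact about groups acting on the line (Proposition~\ref{prop:group}). Narens~\cite{Narens} and Alper~\cite{Alper} classify the transitive groups whose elements are determined by a bounded number of values. Giblin and Markovic~\cite{GM} classify the transitive groups on the circle that contain a path. We need the analogue of the latter result for the line. Having no statement to cite, we prove it in an appendix, starting from their idea of studying the points that no deformation of the identity can move.

\section{Trading labels for environments}

Let $H$ be the distribution function of the $\mathrm{Beta}(k+L,r)$ law, and let $\varphi$ be the greatest convex minorant of $v\mapsto H(v^{1/n})$ on $[0,1]$.

\begin{theorem}\label{thm:level}
For all $m,n,N\ge1$ and $L\ge0$,
\[
\delta^\star=w\int_0^1v^m\,d\varphi(v).
\]
The interval ending at the largest observed residual attains this level. The lower bound holds even if coverage is required only when all environments have densities.
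\end{theorem}

Appendices~\ref{app:upper} and~\ref{app:lower} give the two halves of the proof. The minorant describes the least favorable model. Where it touches $H(v^{1/n})$, the environments share their quantiles. Where it is linear, each environment concentrates the corresponding mass at its own random location. In three cases the integral has a closed form.

\begin{corollary}\label{cor:cases}
\begin{enumerate}
\item[(i)] If $n\ge k+L$, and in particular if $n=L+N$, then $\delta^\star=w/(m+1)$.
\item[(ii)] If $N=1$, then $\delta^\star=1/\big(L+1+m\min\{n,L+1\}\big)$.
\item[(iii)] If $N\to\infty$ with $m,n,L$ fixed, then
\[
\delta^\star\to\frac{(1-\alpha)^L}{m+1}\sum_{j=0}^m(1-\alpha)^{jn}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The value $H(u)$ is the probability that at least $k+L$ of $N+L$ independent uniforms are at most $u$. Hence $H(u)\ge u^{k+L}$, and in case (i) we get $\varphi(v)=v$.

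In case (ii), $w=1/(L+1)$ and $H(u)=u^{L+1}$. Thus $\varphi(v)=v^s$ for $s=\max\{1,(L+1)/n\}$, and the integral equals $s/(m+s)$.

In case (iii), put $\rho=(1-\alpha)^n$. The increasing function $H(v^{1/n})$ tends to $0$ for $v<\rho$ and to $1$ for $v>\rho$. So $\varphi(v)\to(v-\rho)_+/(1-\rho)$, and the integral tends to $(1-\rho^{m+1})/((m+1)(1-\rho))$.
\end{proof}

\begin{example}[Large samples]
Let $\alpha=\delta=0.05$. Wilks' interval needs $59$ labels, and resized split conformal prediction needs $19$ calibration environments. By part (i), with $9$ environments, $14$ labels are necessary and sufficient. With $m=2$ and the $L=30$ labels used for the dopamine data in~\cite{DGJS}, the smallest feasible $\delta$ falls from $1/3$ to about $0.072$.
\end{example}

\begin{example}[One test point]
Part (ii) gives the smallest marginal miscoverage that a finite set can guarantee. In the first simulation of Mallick et al.~\cite{MTDL}, nine groups of size $21$ are used for calibration, and the $95\%$ set is infinite until the test group has $14$ labels. By part (ii), one label is necessary and sufficient for those nine groups.
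\end{example}

\section{Resizing under general distortions}

The largest observed residual settles feasibility, but it does not adapt to the test environment, and it is not robust to rescaling. We now ask which robustness is compatible with the optimal level. From here on, $\G$ is a group of distortions that contains every rescaling $z\mapsto az$.

\begin{definition}
The group $\G$ is \emph{tame} if it consists of power laws $z\mapsto az^b$ with $a,b>0$, or if it is \emph{log-periodic}, meaning that for some $c>1$ every $g\in\G$ satisfies $g(cz)=c\,g(z)$ for all $z$. Otherwise $\G$ is \emph{wild}.
\end{definition}

Power laws change tail weight: they carry any Weibull law to any other, and likewise for Pareto and lognormal laws. Log-periodic maps stay within a factor $c$ of a rescaling. Since $z\mapsto z^2$ is not log-periodic, every group strictly larger than the power laws is wild.

\subsection{A resizing method for tame groups}

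Let $L\ge2$. For a vector $z$ of $L$ residuals and $t\ge0$, define
\begin{equation}\label{eq:rule}
\tau_t(z)=z_{\max}\Big(\frac{z_{\max}}{z_{\min}}\Big)^{t}\quad\text{(power laws)},
\qquad
\tau_t(z)=c^{\lfloor t\rfloor}z_{\max}\quad\text{(log-periodic)}.
\end{equation}
In the first rule we set $\tau_t(z)=\infty$ if $z_{\max}=z_{\min}$. Each rule commutes with its group. Neither falls below $z_{\max}$, so even an outlying environment fails with probability at most $w$. Calibration can therefore charge the unseen environment $w$, where split conformal prediction charges it $1$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} Resizing above the largest label

\smallskip
\textbf{Input:} $L+N$ residuals $R^i$ from each environment $i\le m$, labeled residuals $z$, levels $\alpha$ and $\delta\ge w/(m+1)$, and a rule from~\eqref{eq:rule}.

\smallskip
\textbf{For} $i=1,\dots,m$, let $Q^i$ be the $r$th largest entry of $R^i$, and set
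\[
\ell_i(t)=\binom{L+N}{L}^{-1}\sum_{J\subset[L+N],\ |J|=L}1\{\tau_t(R^i_J)<Q^i\}.
\]
\textbf{Set} $\widehat t=\min\big\{t\ge0: w+\sum_{i=1}^m\ell_i(t)\le\delta(m+1)\big\}$.

\smallskip
\textbf{Return} $\Chat=\{x>0:x\le\tau_{\widehat t}(z)\}$.
\end{minipage}}
\end{center}

Only the smallest and largest entries of $R^i_J$ matter, so $\ell_i$ is a weighted sum of $O((L+N)^2)$ indicators.

\begin{proposition}\label{prop:alg}
If $\G$ is tame, Algorithm 1 with the corresponding rule has $\G$-robust $(\alpha,\delta)$-coverage. Its output is bounded unless all labeled residuals are equal.
\end{proposition}

We prove this in Appendix~\ref{app:alg}.

\subsection{The impossibility of further robustness}

One might hope to continue, spending a few more labels to remove a few more parameters of shape. The next theorem rules this out. It assumes no smoothness or finite dimensionality of $\G$.

\begin{theorem}\label{thm:robust}
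Let $L\ge2$ and $n\ge L+N$. For every group $\G$ of distortions containing the rescalings,
\[
\delta^\star(\G)=\begin{cases}w/(m+1)&\text{if $\G$ is tame},\\ w&\text{if $\G$ is wild}.\end{cases}
\]
The second case holds for all $L$ and $n$, even if only the test environment may be distorted.
\end{theorem}

The proof, in Appendix~\ref{app:robust}, uses the following fact, which we establish in Appendix~\ref{app:group}.

\begin{proposition}\label{prop:group}
If $\G$ is wild, then for every $d$ and all positive $x_1<\dots<x_d$ and $y_1<\dots<y_d$, some $g\in\G$ satisfies $g(x_j)=y_j$ for all $j$.
\end{proposition}

The symmetries of a procedure always form a group, so Theorem~\ref{thm:robust} also constrains single distortions. Say that a procedure \emph{commutes} with $h$ if applying $h$ to the labeled residuals, with all else fixed, replaces $\Chat$ by $h(\Chat)$. The resized method of~\cite{DGJS} commutes with all rescalings.

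\begin{corollary}
Suppose a finite procedure has $(\alpha,\delta)$-coverage for some $\delta<w$. If it commutes with all rescalings and with a distortion $h$, then $h$ is a power law, or $h(cz)=c\,h(z)$ for some $c>1$ and all $z$.
\end{corollary}

\begin{proof}
The procedure commutes with the group these maps generate. It therefore keeps its coverage when any member of that group distorts the test environment. By Theorem~\ref{thm:robust}, the group is tame.
\end{proof}

For example, a finite resizing method that also commutes with $z\mapsto z+z^2$ needs as many labels as Wilks' interval, however many calibration environments it sees.

\section{Set lengths at a fixed distribution}

The least favorable laws in Theorems~\ref{thm:level} and~\ref{thm:robust} have very heavy tails. A procedure might give up on such laws and do well on ordinary ones. We therefore drop the requirement of finiteness, and evaluate procedures when all environments equal a single law $P$. The procedure may be tailored to $P$, provided it retains its coverage guarantee.

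For $p<\alpha$, let $\beta_\gamma(p)$ be the largest power against $\Bin(L,p)$ of a level-$\gamma$ test of $\Bin(L,\alpha)$. When $p=P(R>t)$, this is the probability that the randomized Wilks bound, a $1-\gamma$ upper confidence bound for the $1-\alpha$ quantile built from the labels alone, is at most $t$.

\begin{theorem}\label{thm:length}
Consider either the procedures with $(\alpha,\delta)$-coverage, and set $\kappa=m^m/(m+1)^{m+1}$, or those with $\G$-robust $(\alpha,\delta)$-coverage for a wild $\G$, and set $\kappa=1$. Let all environments equal an atomless law $P$. For all sample sizes and all $q\in(0,1)$, each such procedure satisfies
\begin{equation}\label{eq:finite}
\P\big(\lambda(\Chat)<\infty\big)\le\frac{\delta}{\kappa\,(1-q)^L\,\P(\Bin(N,q)\ge r)}.
\end{equation}
Moreover, let $n=L+N$, let $\gamma=\min\{1,\delta/\kappa\}$, and let $t$ satisfy $p=P(R>t)\in(0,\alpha)$. Then as $N\to\infty$,
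\[
\sup_{\Chat}\P\big(\lambda(\Chat)<\infty\big)\to\min\Big\{1,\frac{\gamma}{(1-\alpha)^L}\Big\}
\qquad\text{and}\qquad
\sup_{\Chat}\P\big(\Chat\subset(0,t]\big)\to\beta_\gamma(p).
\]
\end{theorem}

Appendix~\ref{app:length} contains the proof. Above the true quantile, then, the best possible upper endpoint behaves like Wilks' bound with $\delta$ replaced by $\delta/\kappa$. Under wild robustness there is no gain at all, even when labels are plentiful.

\section{Discussion and conclusions}

Resizing can be improved in two respects. Its labels can lower the feasible $\delta$ by the factor $w\approx(1-\alpha)^L$, and its invariance can be enlarged from rescalings to power laws. Algorithm 1 does both at once. No finite procedure attains a lower level, and none attains this level for a larger group.

Several questions remain. A finite set may be very long, especially when $\delta$ is near $\delta^\star$, and Theorem~\ref{thm:length} does not identify the best length under tame robustness. We have not computed $\delta^\star(\G)$ for tame groups when $L=1$ or $n<L+N$. Finally, Theorem~\ref{thm:robust} concerns groups. A family of distortions that is not closed under composition may permit useful robustness without exact invariance.

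\appendix

\section{Coverage proofs}

\subsection{Upper bound in Theorem~\ref{thm:level}}\label{app:upper}

Let $B\sim\mathrm{Beta}(k,r)$ be the $k$th smallest of $N$ independent uniforms. Then $\E B^L=w$, and tilting the density of $B$ by $u^L$ gives the $\mathrm{Beta}(k+L,r)$ density. Hence
\begin{equation}\label{eq:beta}
\P(B>u\text{ and $B$ exceeds $L$ further independent uniforms})=w\,(1-H(u)).
\end{equation}
Also, $\varphi$ is continuous with $\varphi(0)=0$ and $\varphi(1)=1$. So if $V$ has distribution function $v^m$ on $[0,1]$, integration by parts gives
\begin{equation}\label{eq:parts}
1-\E\varphi(V)=\int_0^1v^m\,d\varphi(v).
\end{equation}

The interval in the theorem fails exactly when the $k$th smallest test residual strictly exceeds all observed residuals. This event is open. By adding vanishing independent uniform noise and applying Fatou's lemma, we may assume that the distribution functions $F_i$ of the environments are continuous.

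Let $M$ be the largest calibration residual and $\psi(t)=\E[F_1(t)^n]$. Then $M$ has the continuous distribution function $\psi^m$, so $\psi(M)$ is distributed as $V$. By~\eqref{eq:beta}, the failure probability given $M=t$ and $F_{m+1}$ is
\[
w\big(1-H(F_{m+1}(t))\big)\le w\big(1-\varphi(F_{m+1}(t)^n)\big).
\]
Since $F_{m+1}$ is independent of $M$, Jensen's inequality bounds the failure probability given $M$ by $w(1-\varphi(\psi(M)))$. Taking expectations and using~\eqref{eq:parts} finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:alg}}\label{app:alg}

Define $Q^{m+1}$ and $\ell_{m+1}$ from all $L+N$ residuals of the test environment. The map $t\mapsto\tau_t(z)$ is nondecreasing, is right-continuous, and tends to infinity. So each $\ell_i$ is nonincreasing, right-continuous and eventually zero. Since $\delta(m+1)\ge w$, the minimum $\widehat t$ exists and is finite, which gives the claim about boundedness.

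Because $\tau_t(z)\ge z_{\max}$, the inequality $\tau_t(R^i_J)<Q^i$ forces $J$ to avoid the top $r$ positions, with ties ordered in any fixed way. Hence $\ell_i\le w$ by~\eqref{eq:w}. For the same reason, no labeled residual exceeds the threshold, so the algorithm fails exactly when $\tau_{\widehat t}(z)<Q^{m+1}$. This event and all the $\ell_i$ are unchanged by distortions in $\G$, because $\tau_t$ commutes with $\G$. We may therefore assume there is no distortion.

Given the calibration data and the unordered sample of environment $m+1$, the labeled subset is uniform. The failure probability is thus $\E\,\ell_{m+1}(\widehat t\,)$. As in~\cite{CRC}, let
\[
t'=\min\Big\{t\ge0:\sum_{i=1}^{m+1}\ell_i(t)\le\delta(m+1)\Big\}.
\]
Then $t'\le\widehat t$ because $\ell_{m+1}\le w$, and $t'$ is symmetric in the environments. Therefore
\[
\E\,\ell_{m+1}(\widehat t\,)\le\E\,\ell_{m+1}(t')=\frac1{m+1}\,\E\sum_{i=1}^{m+1}\ell_i(t')\le\delta. \qquad\qed
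\]

\section{Lower bound proofs}

The first lemma shows that a finite procedure cannot reliably extrapolate beyond the residuals it has seen.

\begin{lemma}\label{lem:stretch}
Let $\Chat$ be finite and $\epsilon>0$. There are laws $U_1,U_2,\dots$ with densities such that the following holds for every $j\ge2$. If the observed residuals are independent, each with a law among $U_1,\dots,U_{j-1}$, and $R\sim U_j$ is independent of them, then $\P(R\in\Chat)\le\epsilon$.
\end{lemma}

\begin{proof}
Take $U_j$ uniform on $[s_j,2s_j]$, with $s_1=1$. Given $s_1,\dots,s_{j-1}$, there are finitely many assignments of laws to the observed residuals. Under each, $\lambda(\Chat)<\infty$ almost surely, so $\P(R\in\Chat)\le\E\min\{1,\lambda(\Chat)/s_j\}\le\epsilon$ for large enough $s_j$.
\end{proof}

For the second lemma, let $\mathrm{err}(P,Q)$ be the failure probability when every calibration environment equals $P$ and the test environment equals $Q$.

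\begin{lemma}\label{lem:transfer}
In either setting of Theorem~\ref{thm:length}, $\mathrm{err}(P,Q)\le\delta/\kappa$ for all atomless $P$ and $Q$. In the wild case, this needs only robustness to distortions of the test environment.
\end{lemma}

\begin{proof}
For ordinary coverage, let $\mu$ select $Q$ with probability $1/(m+1)$ and $P$ otherwise. The selections $(P,\dots,P,Q)$ have probability $\kappa$, so $\kappa\,\mathrm{err}(P,Q)\le\delta$.

In the wild case, independently draw a set $S$ of $J$ points from $P$ and a set $S'$ of $J$ points from $Q$. By Proposition~\ref{prop:group}, some $g\in\G$ maps $S$ onto $S'$. Let every environment be uniform on $S$, and distort the test environment by $g$. The failure probability is then at most $\delta$ for almost every $(S,S')$.

Now average over $(S,S')$. Conditional on no point being sampled twice, the residuals have law $P^{mn}\times Q^{L+N}$. This event has probability at least $1-(mn+L+N)^2/J$. Letting $J\to\infty$ gives $\mathrm{err}(P,Q)\le\delta$.
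\end{proof}

\subsection{Lower bound in Theorem~\ref{thm:level}}\label{app:lower}

\paragraph{Step 1: a model with equality in Jensen's inequality.}
On the closure of each component $(a,b)$ of $\{v:\varphi(v)<H(v^{1/n})\}$, the function $\varphi$ is affine, and it agrees with $H(v^{1/n})$ at $a$ and $b$. Draw $\theta$ uniformly from $(0,1)$. For $t$ in such a component, put
\[
F(t)^n=\begin{cases}a&\text{if }t<a+\theta(b-a),\\ b&\text{otherwise},\end{cases}
\]
and put $F(t)^n=t$ for all other $t\in[0,1]$. Then $F$ is a random distribution function on $(0,1]$, and
\begin{equation}\label{eq:iron}
\E[F(t)^n]=t,\qquad \E[H(F(t))]=\varphi(t).
\end{equation}

Give environment $i$ an independent copy $F_i$ of $F$. Give each of its points an independent uniform variable $\xi$ and the position $T=F_i^{-1}(\xi)$. By~\eqref{eq:iron}, the largest calibration position $M$ has distribution function $t^m$.

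Let $B$ be the $k$th smallest $\xi$ among the test points. Let $\mathcal E$ be the event that $B$ exceeds the $\xi$ of every labeled point and that $F_{m+1}^{-1}(B)>M$. The latter inequality is equivalent to $B>F_{m+1}(M)$. So by \eqref{eq:beta}, \eqref{eq:iron} and~\eqref{eq:parts},
\[
\P(\mathcal E)=w\big(1-\E\varphi(M)\big)=w\int_0^1v^m\,d\varphi(v).
\]

\paragraph{Step 2: passing to an arbitrary procedure.}
Fix an integer $J$, and assign each point the level $J(\lceil JT\rceil-1)+\lceil J\xi\rceil$. Let $\mathcal E_J$ be the event that at least $r$ test points have a level strictly above those of all observed points.

On $\mathcal E$, consider the $r$ test points with $\xi\ge B$. Each has a strictly larger $T$ than every calibration point. Compared with every labeled point, each has a strictly larger $\xi$ and a $T$ at least as large. Thus $\mathcal E_J$ occurs for all large $J$, and $\liminf_J\P(\mathcal E_J)\ge\P(\mathcal E)$.

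Let $\Chat$ be a finite procedure with $(\alpha,\delta)$-coverage, and take the laws $U_j$ from Lemma~\ref{lem:stretch}. Give each point of level $j$ an independent residual from $U_j$. This defines i.i.d.\ environments with densities. Conditional on the levels, each test point above all observed levels is covered with probability at most $\epsilon$. Hence $\delta\ge\P(\mathcal E_J)-N\epsilon$. Let $\epsilon\to0$ and $J\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

Robust coverage implies ordinary coverage, so Corollary~\ref{cor:cases}(i) gives $\delta^\star(\G)\ge w/(m+1)$. For tame $\G$, Proposition~\ref{prop:alg} gives equality.

Let $\G$ be wild. Wilks' interval (the empty set if $L=0$) fails with probability at most $w$ under every test law, so $\delta^\star(\G)\le w$. Conversely, take a finite procedure with robust $(\alpha,\delta)$-coverage and the laws $U_j$ of Lemma~\ref{lem:stretch}. Set $P=U_1$ and $Q=J^{-1}\sum_{j=2}^{J+1}U_j$.

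With probability at least $1-(L+N)^2/J$, the $L+N$ draws from $Q$ come from distinct components. Given this, the $r$ highest components all belong to test points with probability $w$. Lemmas~\ref{lem:stretch} and~\ref{lem:transfer} now give
\[
\delta\ge\mathrm{err}(P,Q)\ge w\Big(1-\frac{(L+N)^2}{J}\Big)-N\epsilon .
\]
Let $J\to\infty$ and $\epsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:length}}\label{app:length}

\paragraph{Bounds.}
Write $\pi=\P(\Bin(N,q)\ge r)$, and let $Q=(1-q)P+q\,\mathrm{Unif}[s,2s]$. With probability $(1-q)^L\pi$, all labeled points come from the first component and at least $r$ test points come from the second. Given this event, the observed residuals are i.i.d.\ from $P$. Given also $\Chat$, the chance that it covers any point from the second component is at most $N\lambda(\Chat)/s$. Letting $s\to\infty$ in Lemma~\ref{lem:transfer} gives~\eqref{eq:finite}.

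Next let $Q=(1-q)P(\cdot\mid R\le t)+qP(\cdot\mid R>t)$. The test residuals are independent of $\Chat$. So by Lemma~\ref{lem:transfer}, the event $\Chat\subset(0,t]$ has probability at most $\delta/(\kappa\pi)$ when the labeled residuals follow $Q$ and the calibration residuals follow $P$. The likelihood ratio between this model and the one with labels from $P$ depends only on the number of labeled residuals above $t$. By the Neyman--Pearson lemma, $\P(\Chat\subset(0,t])$ is at most the largest power against $\Bin(L,p)$ of a test of $\Bin(L,q)$ at level $\min\{1,\delta/(\kappa\pi)\}$.

This power is continuous in $q$ and in the level, and $\pi\to1$ as $N\to\infty$ whenever $q>\alpha$. Letting $N\to\infty$ and then $q\downarrow\alpha$ bounds both upper limits as claimed.

\paragraph{Attainment.}
Let $z_{(j)}$ be the $j$th smallest labeled residual, with $z_{(0)}=0$ and $z_{(L+1)}=\infty$. Given the unordered sample of environment $m+1$, the threshold $z_{(j)}$ fails with probability at most
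\[
e_j=\P(\Bin(L,B)\ge j),\qquad B\sim\mathrm{Beta}(k,r).
\]
Indeed, this is the exact value without ties, and ties only help. Here $e_0=1$, $e_L=w$ and $e_{L+1}=0$.

Randomize $j$ between two adjacent values so that $\E e_j=\gamma$, and call the resulting threshold $W$. Then $\P(W<\infty)=\min\{1,\gamma/w\}$. Since $e_j\to\P(\Bin(L,1-\alpha)\ge j)$, we also have $\P(W\le t)\to\beta_\gamma(p)$. The threshold $W$ has failure probability at most $\gamma$ under every test law, which settles the wild case.

For ordinary coverage, call an environment \emph{bad} if at least $r$ of its $L+N$ residuals exceed $t$. Use the threshold $\max\{t,W\}$ if no calibration environment is bad, and $\infty$ otherwise. Failure requires that the test environment alone is bad and that $W$ fails. Under any $\mu$, environments are bad independently with some common probability $\eta$. So the failure probability is at most $\eta(1-\eta)^m\gamma\le\kappa\gamma\le\delta$.

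When all environments equal $P$, we have $\eta\to0$ because $p<\alpha$. This procedure therefore attains both limits. \qed

\section{Proof of Proposition~\ref{prop:group}}\label{app:group}

After taking logarithms, $\G$ is a group of increasing homeomorphisms of $\R$ that contains the group $\mathcal T$ of translations $T_s(x)=x+s$. Call $\G$ \emph{$d$-transitive} if it is transitive on increasing $d$-tuples. We must show that $\G$ consists of affine maps, or commutes with some $T_s$ with $s>0$, or is $d$-transitive for all $d$.

Under locally uniform convergence, $\G$ is a metrizable topological group acting continuously on $\R$. A \emph{continuum} is a nonempty compact connected metric space. We use three classical results.
\begin{itemize}
\item \emph{Mountain climbing}~\cite{Whittaker}. If $f,h:[0,1]\to[p,q]$ are continuous and piecewise linear, both starting at $p$ and ending at $q$, then $\{(s,t):f(s)=h(t)\}$ contains a path from $(0,0)$ to $(1,1)$.
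\item \emph{Boundary bumping}~\cite[Ch.~V]{Nadler}. If $B_1$ is a proper subcontinuum of a continuum, then every open set containing $B_1$ contains a subcontinuum strictly containing $B_1$.
\item \emph{H\"older's theorem}~\cite[Sec.~2.2]{Navas}. A group acting freely and transitively on an open interval by increasing homeomorphisms is conjugate, by an increasing homeomorphism, to $\mathcal T$.
\end{itemize}

\subsection{Two preliminary lemmas}

\begin{lemma}\label{lem:climb}
Let $A,B$ be continua, and let $f:A\to\R$ and $h:B\to\R$ be continuous with $h(B)\subset f(A)=[f(a_0),f(a_1)]$. For any $b_0,b_1\in B$, the set $Z=\{(a,b):f(a)=h(b)\}$ contains a continuum that meets both $A\times\{b_0\}$ and $A\times\{b_1\}$. If $(a_0,b_0)$ and $(a_1,b_1)$ lie in $Z$, the continuum can be chosen to contain them.
\end{lemma}

\begin{proof}
If $f$ is constant, take $A\times B$. Otherwise, join $a_0$ to $a_1$ and $b_0$ to $b_1$ by finite chains with steps of size at most $\epsilon$. Interpolate the values of $f$ and $h$ linearly along these chains.

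For the second claim, apply mountain climbing to the two interpolants. For the first, extend the interpolant of $h$ so that it starts at $f(a_0)$ and ends at $f(a_1)$, and apply mountain climbing. Then keep the part of the path between its last visit to the parameter of $b_0$ and its next visit to that of $b_1$.

In both cases, rounding the path to chain points gives an $\epsilon$-chain in $A\times B$ with the required ends. Along these chains, $|f-h|\to0$ uniformly as $\epsilon\to0$. Any subsequential Hausdorff limit of the chains is the desired continuum.
\end{proof}

The next lemma is a special case of Solodov's theorem (see~\cite{Navas}).

\begin{lemma}\label{lem:solodov}
Let $\Gamma\supset\mathcal T$ be a group of increasing homeomorphisms of $\R$ in which only the identity has two fixed points. Then every element of $\Gamma$ without a fixed point is a translation.
\end{lemma}

\begin{proof}
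If $g\in\Gamma\setminus\mathcal T$, the displacement $D_g(x)=g(x)-x$ is injective, and hence strictly monotone.

We first show that if $D_g$ has finite limits at both ends, then $g\in\mathcal T$. The displacement of $gT_sg^{-1}T_{-s}$ tends to zero at both ends. It is therefore not strictly monotone, so it is constant, and hence zero. Thus $g$ commutes with every $T_s$ and is a translation.

Now suppose $g\in\Gamma\setminus\mathcal T$ has no fixed point. Then $D_g$ is monotone and of constant sign, so it has a finite limit at one end. After reflecting the line if necessary, this end is $-\infty$. The map $h=T_{-g(0)}g$ fixes only $0$, and $D_h$ has a finite limit at $-\infty$. Replacing $h$ by its inverse if necessary, we may assume $h^{-1}(1)<1$.

The map $f=h^{-1}T_1h$ has $D_f>0$, $D_f(-\infty)=1$ and $D_f(0)<1$. So $D_f$ is nonconstant, decreasing and bounded, contradicting the previous claim.
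\end{proof}

\subsection{Points that cannot be moved continuously}

For finite $F\subset\R$, let $\G_F$ be the subgroup fixing $F$ pointwise. Let $K_F$ be the union of all continua in $\G_F$ that contain the identity, and let $\cl(F)$ be the closed set of points fixed by all of $K_F$. We abbreviate $F\cup\{u\}$ as $F\cup u$, and record four facts.
\begin{enumerate}
\item[(a)] $K_F$ is a group, because $AB^{-1}$ is a continuum when $A$ and $B$ are. For $g\in\G$, we have $gK_Fg^{-1}=K_{gF}$ and $g\cl(F)=\cl(gF)$.
\item[(b)] If $F'\subset\cl(F)$ is finite, then $K_F\subset K_{F'}$, so $\cl(F')\subset\cl(F)$.
\item[(c)] If $u\notin\cl(F)$, the orbit $K_Fu$ is the component of $\R\setminus\cl(F)$ containing $u$. Indeed, it is a nondegenerate interval, it is open because it is an orbit with an interior point, and such orbits partition $\R\setminus\cl(F)$. Taking a union of two continua, each compact subset of $K_Fu$ lies in $Au$ for some continuum $A\subset K_F$.
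\item[(d)] If $C\subset\G_F$ is a continuum and $z\in\cl(F)$, then $g(z)$ is the same for all $g\in C$, because $g^{-1}C\subset K_F$.
\end{enumerate}

\begin{lemma}\label{lem:exchange}
If $z\in\cl(F\cup u)\setminus\cl(F)$, then $u\in\cl(F\cup z)$.
\end{lemma}

\begin{proof}
Suppose not, so that $I=K_{F\cup z}u$ is an open interval. Choose a continuum $B_0\subset\G_F$ containing the identity and an element that moves $z$. Let $B_1$ be the component of the identity in $\{b\in B_0:b(z)=z\}$. It is a proper subcontinuum of $B_0$, and $B_1u\subset I$.

By boundary bumping, there is a continuum $B$ with $B_1\subsetneq B\subset B_0$ and $Bu\subset I$. Since $B_1$ is a component, some $b_1\in B$ moves $z$. By (c), some continuum $A\subset K_{F\cup z}$ has $Au\supset Bu$.

Lemma~\ref{lem:climb} gives a continuum of pairs $(a,b)\in A\times B$ with $a(u)=b(u)$, containing pairs $(a',\id)$ and $(a'',b_1)$. The products $a^{-1}b$ form a continuum in $\G_{F\cup u}$. By (d), $(a'')^{-1}b_1(z)=(a')^{-1}(z)=z$. Hence $b_1(z)=a''(z)=z$, a contradiction.
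\end{proof}

\begin{lemma}\label{lem:sharp}
If $u\notin\cl(F)$ and $\cl(F\cup u)=\R$, then $a\mapsto a(u)$ is a homeomorphism from $K_F$ onto $I=K_Fu$.
\end{lemma}

\begin{proof}
By (d), every continuum in $\G_{F\cup u}$ is a single point. For $v\in I$, write $[u,v]$ for the closed interval between $u$ and $v$. Call $a$ a \emph{lift} of $v$ if $a(u)=v$ and some continuum $A\subset\G_F$ contains $\id$ and $a$ and has $Au=[u,v]$.

Lifts are unique. Let $a,b$ be lifts of $v$, with continua $A,B$. Apply the second claim of Lemma~\ref{lem:climb} to evaluation at $u$, or to its negative if $v<u$. We obtain a continuum of pairs $(a',b')$ with $a'(u)=b'(u)$ that contains $(\id,\id)$ and $(a,b)$. The product $(a')^{-1}b'$ is constant on it, so $a=b$.

Lifts exist. Fix a compact interval $I'\subset I$ containing $u$, and a continuum $A_0\subset K_F$ with $A_0u\supset I'$. For $v\in I'$, apply Lemma~\ref{lem:climb} with $B=[u,v]$ and $h$ the identity, and project to $A_0$. This gives a continuum $A_1\subset A_0$ with $A_1u=[u,v]$. Choose $a',a''\in A_1$ with $a'(u)=u$ and $a''(u)=v$. Then $a''(a')^{-1}$ is a lift of $v$, with continuum $A_1(a')^{-1}$.

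Write $\sigma(v)$ for the lift. For $v\in I'$, the lifts and their continua all lie in the compact set $A_0A_0^{-1}$. If $v_j\to v$ in $I'$, passing to a Hausdorff limit of the continua shows that every limit point of $\sigma(v_j)$ is a lift of $v$. So $\sigma$ is continuous, and $\sigma(u)=\id$.

Finally, let $A\subset\G_F$ be a continuum containing the identity. Then $\{\sigma(a(u))^{-1}a:a\in A\}$ is a continuum in $\G_{F\cup u}$ containing the identity. Hence $a=\sigma(a(u))$ for all $a\in K_F$.
\end{proof}

\subsection{Completing the proof}

Suppose $\cl(F)=F$ whenever $|F|<d$. By (c), we can move any one coordinate of an increasing $d$-tuple between its neighbors while fixing the others. The orbits on the connected space of such tuples are then open, so $\G$ is $d$-transitive.

We may therefore assume that $\cl(F)\ne F$ for some $F$, and let $d$ be the least size of such a set. Since $\mathcal T\subset K_\emptyset$, we have $d\ge1$. Note also that if $\mathcal T$ is normal in $\G$, then $\G$ is affine: each $g$ satisfies $g(x+s)=g(x)+\chi(s)$ for an additive, increasing, and hence linear $\chi$.

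\paragraph{The case $d=1$.}
Let $\Lambda=\cl(\{0\})$, so that $\cl(\{x\})=x+\Lambda$. For $s\in\Lambda$, fact (b) gives $s+\Lambda\subset\Lambda$, and Lemma~\ref{lem:exchange} gives $0\in s+\Lambda$. Thus $\Lambda$ is a nonzero closed subgroup of $\R$.

If $\Lambda=s\mathbb Z$ with $s>0$, each $g\in\G$ maps $x+s\mathbb Z$ increasingly onto $g(x)+s\mathbb Z$. Hence $g(x+s)=g(x)+s$, and $\G$ commutes with $T_s$. If $\Lambda=\R$, Lemma~\ref{lem:sharp} gives $K_\emptyset=\mathcal T$. This group is normal by (a), so $\G$ is affine.

\paragraph{The case $d\ge2$.}
We first show that $\cl(F)=\R$ for every set $F$ of size $d$. Take one such set with a further point in its closure, and add that point to obtain $E=\{e_0<\dots<e_d\}$. Lemma~\ref{lem:exchange} and the minimality of $d$ give $e_j\in\cl(E\setminus e_j)$ for every $j$. Since $\G$ is $d$-transitive, (a) shows that for every set $F'$ of size $d$, the set $\cl(F')$ meets every component of $\R\setminus F'$.

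Suppose now that $\R\setminus\cl(F)$ has a component $I$. Choose $F'\subset\cl(F)$ of size $d$ containing the finite endpoints of $I$. Then $I$ is a component of $\R\setminus F'$, so it meets $\cl(F')\subset\cl(F)$. This contradiction proves the claim. In particular, Lemma~\ref{lem:sharp} applies to every set of size $d-1$ and every point outside it.

Fix a set $W$ of size $d-2$ and a component $I$ of $\R\setminus W$. The group $\Gamma=K_W$ preserves $I$. If $d=2$, put $S=\mathcal T$. If $d\ge3$, choose $u\notin W\cup I$ and put $S=K_{W\cup u}$. In both cases $S\subset\Gamma$, and evaluation at any $x\in I$ is a homeomorphism $S\to I$, whose inverse we call $\sigma_x$. By H\"older's theorem, we may identify $I$ with $\R$ so that $S$ acts as $\mathcal T$.

Suppose $a\in\Gamma$ fixes distinct points $x,y\in I$, and let $A\subset\G_W$ be a continuum containing $\id$ and $a$. Then $\{\sigma_x(b(x))^{-1}b:b\in A\}$ is a continuum in $\G_{W\cup x}$ containing $\id$ and $a$. Thus $a\in K_{W\cup x}$. Since $a(y)=y$, Lemma~\ref{lem:sharp} gives $a=\id$. By Lemma~\ref{lem:solodov}, $S\setminus\{\id\}$ is exactly the set of elements of $\Gamma$ with no fixed point in $I$.

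If $d=2$, then $\Gamma$ is normal in $\G$, and conjugation preserves the absence of fixed points. So $\mathcal T$ is normal and $\G$ is affine.

If $d\ge3$, the same description shows that $S$ is normal in $\Gamma$. Choose $a\in\Gamma$ with $a(u)\ne u$. Then $S=aSa^{-1}=K_{W\cup a(u)}$ fixes $a(u)$, so $a(u)\in\cl(W\cup u)=W\cup u$. This is impossible, because $a$ fixes $W$ and moves $u$. \qed

\end{document}
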